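\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\ter{\mathrm{\mathbf{ter}}}

\title{Ternarity of sparse relations:\\ from hypostatic abstraction to cycle covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many ternary relations it takes to assemble a typical sparse relation by Peirce's bonding. For fixed $n\geq4$ and domain size $d\to\infty$, almost all $n$-ary relations with $\lfloor d^\a\rfloor$ tuples have ternarity exactly $n$ when $1<\a<2$, and exactly $n+2\big\lceil\frac{n-\a}{2(3-\a)}\big\rceil$ when $2<\a<3$ and $\a$ is not a jump point of this formula. The optimal bonds share variables along cycles by means of Behrend sets. We also show that on large domains all $n$-ary relations with at most $d^{2+1/(10n)}$ tuples have ternarity at most $2n+2$ ($2n+1$ for odd $n$). This is within $2$ of the best bound for that class, and it lowers the leading coefficient of Koshkin's bounds for relations with $2$-keys from $3$ to $2$.
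\end{abstract}

\section*{Introduction}

We study how the cost of decomposing a relation depends on the number of its tuples. The decompositions are Peirce's bonds, existentially quantified conjunctions in which every free variable occurs once and every bound variable twice \cite{Bur,Herz}. In a bond even copying a variable takes a ternary factor, the teridentity $x=y=z$. Koshkin \cite{Kosh24} defined the ternarity $\ter(R)$ as the least number of ternary factors in a bond for $R$ with no factors of higher arity.

Non-degenerate $n$-ary relations have ternarity at least $n-2$. On a domain with $d$ elements this value is attained when $|R|\leq d$, by Peirce's hypostatic abstraction, which names each tuple by a domain element and hands a copy of the name to each position \cite[Theorem 16]{Kosh24}. Naming tuples by pairs gives $\ter(R)\leq3n-4$ when $|R|\leq d^2$, and $\ter(R)\leq3n-8$ when two of the positions already form a key \cite[Theorem 15]{Kosh24}. With no restriction on size, ternarity is finite \cite{Kosh26} but not bounded in terms of $n$ \cite[Theorem 17]{Kosh24}. We know of no other published bounds in terms of $|R|$. Problems 3--5 of \cite{Kosh24} ask for sharp bounds, for uniqueness of minimal diagrams of generic relations, and for an information-theoretic meaning of ternarity.

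We address these questions for relations with about $d^\a$ tuples, $\a<3$. The exponent $\a$ is the entropy of a random tuple of the relation, with one domain element as the unit. For fixed $n\geq4$ and $d\to\infty$, the ternarity of almost all such relations turns out to be an explicit step function of $\a$, which we find everywhere except at the jump points $\a\geq2$ (Theorem \ref{Main}). It equals $n-2$ up to $\a=1$, and $n$ between $1$ and $2$, where the minimal diagram is unique. Between $2$ and $3$ it equals $n+F$, where $F$ is the least even number with $F(3-\a)\geq n-\a$.

The last formula has a simple reading. Describing the relation takes $n-\a$ units per tuple, a ternary can usefully store $3-\a$ units per tuple, and the $n$ factors with free variables store almost nothing. This gives the lower bound, by a count like the one used for membership data structures in \cite{BMRV}. The count allows nothing for bringing the variables to the factors that test them. Our main task is to show that this can indeed be done without a single extra ternary.

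The basic device is known. Ruzsa and Szemer\'edi \cite{RS} used Behrend's sets \cite{Beh} to build nearly dense graphs with every edge in exactly one triangle, and Alon \cite{Alon} extended the construction to longer cycles. Alon, Efremenko and Sudakov \cite{AES} applied it to test equality of strings in a network while sending only half a string along each edge; see \cite{VC} for a related result on tensors. In these applications all vertices share one variable. We need many variables, each shared along its own cycle, which together fill every edge and are not concentrated on any set of vertices. This calls for fractional cycle double covers with a balance property, and we construct them for all the required $n$ and $F$ (Theorem \ref{Exist}).

The same tools give bounds for all relations of a given size on large domains. If $|R|\leq d^2e^{-c_n\sqrt{\ln d}}$ then $\ter(R)\leq n$ (Theorem \ref{Ring}), and for $n\geq6$ the exponential factor cannot be replaced by a constant (Theorem \ref{Dense}). If $|R|\leq d^{2+1/(10n)}$, in particular if $R$ admits a $2$-key, then $\ter(R)\leq2n+2$ (Theorem \ref{Keys}). The best bound at exactly $d^2$ tuples remains open.

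Section \ref{Prelim} fixes the terminology, and Section \ref{Count} proves the lower bounds for typical relations. Section \ref{Cyc} treats bonds whose diagram is a cycle. In Section \ref{Frames} we reduce the upper bound for $\a>2$ to the existence of balanced frames, which are built in Section \ref{Ladders}. Section \ref{Entropy} derives the formula for ternarity and the bound for $2$-keys. We close with some open problems.

\section{Preliminaries}\label{Prelim}

Throughout, $\D$ is a domain with $d$ elements, $n\geq4$ is fixed, and asymptotic notation refers to $d\to\infty$. We write $x^+:=\max(x,0)$. An {\it $n$-ary} is a relation $R\subseteq\D^n$. It is {\it degenerate} when it is a Cartesian product over a partition of its positions into two non-empty sets. A {\it $k$-key} is a set of $k$ positions whose values determine the tuple. A relation {\it admits} a $k$-key when it is a projection of a relation that has one, which is equivalent to $|R|\leq d^k$ \cite[Lemma 1]{Kosh24}.

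A {\it bond} is a formula $\exists t\,[P_1\land\dots\land P_m]$, with relations on $\D$ as {\it factors}, in which each free variable occurs in one factor and each bound variable in two. Its {\it diagram} has a vertex for each factor, an edge for each bound variable, and a {\it loose end} for each free variable. A {\it witness} of a tuple is an assignment to the bound variables that, together with the tuple, satisfies all factors. The {\it ternarity} $\ter(R)$ is the least number of ternaries in a bond for $R$ with factors of arity at most $3$. The following normal form comes from \cite{Kosh24}.

\begin{lemma}\label{Normal}
A non-degenerate $n$-ary of ternarity $m$ is a bond of $m$ ternaries, and no other factors, with a connected diagram. Moreover, $m\geq n-2$ and $m\equiv n\pmod 2$.
\end{lemma}
\begin{proof}
The relation is non-empty, so components without loose ends are true sentences and can be dropped. By non-degeneracy, one component remains. Absorb factors of arity at most $2$ into their neighbors one at a time, which never raises the neighbor's arity. If $E$ edges are left then $3m=n+2E$ and $E\geq m-1$.
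\end{proof}

We say that {\it almost all $n$-aries of entropy $\a$} have a property when the share of those having it among all $n$-aries with $N:=\lfloor d^\a\rfloor$ tuples tends to $1$. A uniformly random $n$-ary with $N$ tuples contains $s$ given distinct tuples with probability at most $(N/d^n)^s\leq d^{(\a-n)s}$.

\section{Loose ends and counting}\label{Count}

A factor with a loose end has at most two edges through which to communicate with the rest of the bond. For typical relations this is a severe restriction, because their selections are small.

\begin{lemma}\label{Select}
Let $0<\a<3$. In almost all $n$-aries of entropy $\a$, for every $j$, at most $d^{(\a-j)^+}\ln^2d$ tuples have any given values at any $j$ given positions.
\end{lemma}
\begin{proof}
Put $s:=\lceil d^{(\a-j)^+}\ln^2d\rceil$. For large $d$, a given selection has $s$ or more tuples with probability at most
$$
\binom{d^{n-j}}{s}d^{(\a-n)s}\leq\Big(\frac{e\,d^{\a-j}}{s}\Big)^s\leq\Big(\frac{e}{\ln^2d}\Big)^{\ln^2d},
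$$
and there are only $(d+1)^n$ selections.
\end{proof}

\begin{theorem}[\textbf{Lower bounds}]\label{Lower}
Let $0<\a<3$. Almost all $n$-aries $R$ of entropy $\a$ are non-degenerate and have the following properties.

\textup{(i)} If $\a>1$ then $\ter(R)\geq n$, and any bond for $R$ consisting of $n$ ternaries has as its diagram the $n$-cycle with one loose end at each vertex.

\textup{(ii)} If $\a>2$ then $\ter(R)=n+F$ with $F$ even and $F(3-\a)\geq n-\a$.
\end{theorem}
\begin{proof}
We may assume that $R$ is as in Lemma \ref{Select}. A Cartesian product contained in $R$, over a partition into $j$ and $n-j$ positions, then has at most
\begin{equation}\label{Box}
d^{(\a-j)^++(\a-n+j)^++o(1)}
\end{equation}
tuples. This is less than $N$ for $0<j<n$, so $R$ is non-degenerate. Take a bond as in Lemma \ref{Normal}.

(i) By connectedness, no factor has three free variables. If one has two, then fixing the value of its third variable leaves a Cartesian product with $j=2$, and $R$ is a union of $d$ such products. By \eqref{Box}, this requires $\a\leq1+2(\a-2)^+$, which is false for $1<\a<3$. So the loose ends belong to $n$ different vertices. A bond of exactly $n$ ternaries is minimal, hence connected, and has two edges at each vertex. Its diagram is therefore a cycle.

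(ii) Let $F$ be the number of factors without free variables. It is even by Lemma \ref{Normal}. Choose one witness for each tuple of $R$, and delete from the factors all triples that these witnesses do not use. The bond still defines $R$, and each factor now has at most $N$ triples. So there are at most $(ed^3/N)^N=d^{(3-\a+o(1))N}$ possibilities for it.

A factor $P(x,t,t')$ with $x$ free is much smaller. Suppose that the witness of $a\in R$ uses $(x,t,t')$. For any $x'$ with $P(x',t,t')$, replacing $x$ by $x'$ in $a$ gives a tuple of $R$. Since $\a<n-1$, Lemma \ref{Select} allows at most $\ln^2d$ such $x'$. Hence $|P|\leq d^2\ln^2d=o(N)$, and there are $d^{o(N)}$ possibilities for $P$.

The number of diagrams with a given $F$ does not depend on $d$. Therefore, that $F$ accounts for at most $d^{(F(3-\a)+o(1))N}$ relations out of $\binom{d^n}{N}\geq d^{(n-\a)N}$. This is a vanishing share for each of the finitely many $F$ with $F(3-\a)<n-\a$.
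\end{proof}

\section{Abstraction along a cycle}\label{Cyc}

In the bond behind the bound $3n-4$, all but $n$ of the factors are teridentities that copy the two halves of a key. We can dispense with them if we let the key change its form from one position to the next. We use Behrend's construction in the version of \cite[Lemma 3.1]{Alon}: for fixed $\ell\geq2$ and any $M$ there is a set $B\subseteq\{1,\dots,M\}$ of size $Me^{-O(\sqrt{\ln M})}$ in which the equation
\begin{equation}\label{Behrend}
b_1+\dots+b_{\ell-1}=(\ell-1)\,b_\ell
\end{equation}
has only constant solutions. The next lemma restates the graphs of \cite{Alon,RS} as relations.

\begin{lemma}\label{Code}
For fixed $\ell\geq2$ there is a relation $Z\subseteq\{1,\dots,(\ell+1)M\}^\ell$ with $M^2e^{-O(\sqrt{\ln M})}$ tuples such that every cyclically consecutive pair of positions is a key, and every $\ell$-tuple whose cyclically consecutive pairs all extend to tuples of $Z$ belongs to $Z$.
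\end{lemma}
\begin{proof}
Let $Z$ consist of the progressions $(a+b,a+2b,\dots,a+\ell b)$ with $1\leq a\leq M$ and $b\in B$. Any two members determine $a$ and $b$. If the consecutive pairs of $t$ extend to tuples of $Z$, then $t_{i+1}-t_i=b_i$ for $i<\ell$ and $t_\ell-t_1=(\ell-1)b_\ell$, with all $b_i\in B$. These satisfy \eqref{Behrend}, so they are equal, and $t$ is the progression that extends $(t_1,t_2)$.
\end{proof}

\begin{theorem}[\textbf{Cyclic abstraction}]\label{Ring}
There is a constant $c_n$ such that, for large $d$, every $n$-ary with $|R|\leq d^2e^{-c_n\sqrt{\ln d}}$ has $\ter(R)\leq n$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{Code} with $\ell=n$ and $M=\lfloor d/(n+1)\rfloor$, and regard $Z$ as a relation on $\D$. For a suitable $c_n$ there is an injection $a\mapsto t(a)$ of $R$ into $Z$. With indices taken modulo $n$, put $P_i:=\{(a_i,t_i(a),t_{i+1}(a))\mid a\in R\}$. Then
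$$
R(x_1,\dots,x_n)=\exists t_1\dots\exists t_n\bigwedge_{i=1}^nP_i(x_i,t_i,t_{i+1}).
$$
Indeed, $t(a)$ is a witness of $a$. Conversely, any witness $t$ lies in $Z$. Since consecutive pairs are keys, each factor can only be satisfied by way of the same tuple $a$ with $t(a)=t$. Hence $x=a$.
\end{proof}

Some loss against $d^2$ is unavoidable. The Ruzsa--Szemer\'edi theorem \cite{RS} says that a graph on $O(d)$ vertices with every edge in exactly one triangle has $o(d^2)$ edges.

\begin{theorem}\label{Dense}
Let $n\geq6$ and $c>0$. For large $d$, if $|R|\geq cd^2$ and every two positions of the $n$-ary $R$ form a key, then $\ter(R)\geq n+2$.
\end{theorem}
\begin{proof}
If $R$ were degenerate then one of its Cartesian factors would contain a key and the other would be a single tuple. A constant position would then force $|R|\leq d$. So Lemma \ref{Normal} applies. A factor with two free variables would make $R$ a union of $d$ products with at most one tuple each, which is also impossible. By parity, it remains to exclude the $n$-cycle.

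Choose three edges that cut the cycle into arcs with at least two vertices each. Fix a witness for every tuple, and draw its values on these edges as a triangle on three disjoint copies of $\D$. Consider any triangle of the resulting graph, and let its sides come from the tuples $a,a',a''$. Splicing their witnesses along the three arcs gives a tuple of $R$ that agrees with each of them in at least two positions. Hence $a=a'=a''$. So the drawn triangles are edge-disjoint and there are no others, which gives $|R|=o(d^2)$.
\end{proof}

\begin{example}\label{Lines}
For a prime $p$ with $d/2\leq p\leq d$ and $p\geq n$, the tuples $(a+b,\dots,a+nb)$ modulo $p$ form a relation as in Theorem \ref{Dense}, with $c=1/4$.
\end{example}

\section{Circuits and frames}\label{Frames}

Lemma \ref{Code} lets the vertices of a cycle share a variable while each edge carries only half of it. We now superpose many cycles in one diagram. A {\it circuit} of a simple graph is either a cycle or a {\it digon}, an edge traversed there and back. Given a finite list of circuits $C$ with weights $w_C>0$, repetitions allowed, the {\it load} of an edge is the total weight of circuits through it, with digons counted twice.

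\begin{lemma}\label{Share}
Fix a connected simple graph $G$ with degrees $2$ and $3$, with one loose end attached to each of some vertices of degree $2$, and fix a list of weighted circuits with all loads less than $2$. Let the variables $y_C$ range over sets of size at most $d^{w_C+o(1)}$, and $j$ over a set of size $d^{o(1)}$. For each vertex $v$, let $Q_v$ be any predicate in $j$, the $y_C$ with $v\in C$, and the free variable at $v$ if there is one. Then, for large $d$, the relation $\exists j\,\exists y\bigwedge_vQ_v$ is a bond on $\D$ with the diagram $G$.
\end{lemma}
\begin{proof}
For a circuit $C$ with $\ell$ steps, encode the values of $y_C$ by distinct tuples of the relation $Z$ from Lemma \ref{Code}, with $M=d^{w_C/2+o(1)}$. Place the $i$-th member of the tuple on the $i$-th step. The variable of an edge records a value of $j$ and all the members placed on that edge. For an edge of load $\lambda<2$ this takes $d^{\lambda/2+o(1)}\leq d$ values.

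The factor at $v$ checks that its edges record the same $j$, that for each circuit $C$ through $v$ the two members next to $v$ belong to the code of a value of $y_C$, and that these values satisfy $Q_v$. In any solution all vertices read the same $j$ by connectedness, and all vertices of $C$ read the same $y_C$ by Lemma \ref{Code}.
\end{proof}

Our plan is to cut each free variable into pieces and send each piece around a circuit. To meet the lower bound, the edges must be full and the pieces must be spread evenly.

\begin{definition}\label{Frame}
Take a connected simple cubic graph with $F$ vertices, called \textbf{nodes}, and subdivide $n$ distinct edges by new vertices, called \textbf{ports}. A \textbf{frame} is such a graph with a list of weighted circuits, each \textbf{owned} by a port lying on it, so that every edge has load $2$ and every port owns total weight $1$.

For a set $S$ of nodes, let $\bar w(S)$ be the weight of the circuits that avoid $S$. The frame is \textbf{balanced} when for all $S\neq\emptyset$
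\begin{equation}\label{Bal}
\bar w(S)\leq\rho\,(F-|S|),\qquad\text{where }\ \rho:=\frac{n-3}{F-1}.
\end{equation}
\end{definition}

\noindent Every circuit contains a node, the total weight is $n$, and the weight of the circuits through any one node is $3$. In terms of the weight $h(S):=n-\bar w(S)$ of the circuits that meet $S$, condition \eqref{Bal} reads
\begin{equation}\label{Bal2}
h(S)\geq3+\rho\,(|S|-1).
\end{equation}
Note also that $n-\rho F=3-\rho$. The condition is analogous to strong balance in the theory of random graphs \cite{RV}.

\begin{example}
Put ports on the edges of a $4$-cycle in the tetrahedron, and let each of them own one adjacent face, with weight $1$. Any two nodes meet all four faces, so this frame is balanced. Each node sees three of the four variables, as in the join of the four ternary projections of a quaternary.
\end{example}

A join of projections may contain spurious tuples, and balance limits their number. Give each circuit $C$ an alphabet of $\lceil q^{w_C}\rceil$ letters, and call a choice of one letter for each circuit a {\it word}. A map $\tau$ from nodes to words is {\it consistent} when $\tau(u)$ and $\tau(v)$ have the same letter at $C$ whenever $u,v\in C$. A {\it clash} is a consistent map that is not constant.

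\begin{lemma}\label{Clash}
Suppose that a fixed list of weighted circuits on the graph of a frame satisfies $\bar w(S)\leq\sigma(F-|S|)$ for all $S\neq\emptyset$. Partition the nodes into non-empty sets $S_0,\dots,S_s$. Then there are $O(q^{\sigma Fs})$ consistent maps that have prescribed values on $S_0$ and are constant on each of $S_1,\dots,S_s$.
\end{lemma}
\begin{proof}
A consistent map gives each circuit a common letter. It is prescribed for the circuits that meet $S_0$, and there are $O(q^{\bar w(S_0)})$ choices for the others. After that, the word on $S_i$ is determined except at the circuits that avoid $S_i$. The total exponent is $\sum_{i=0}^s\bar w(S_i)\leq\sigma\big((s+1)F-F\big)$.
\end{proof}

\begin{theorem}\label{Upper}
If there is a balanced frame with $n$ ports and $F$ nodes, and $0<\a<3-\rho$, then almost all $n$-aries of entropy $\a$ have ternarity at most $n+F$.
\end{theorem}
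\begin{proof}
We first make room on the edges. Multiply all weights by $1-\e$, and give each port a new digon of weight $\e/2$ on each of its two edges. Every port still owns weight $1$, and all loads are now below $2$. A node lies on at most three new digons, so Lemma \ref{Clash} applies with $\sigma:=\rho+2\e$. Fix $\e>0$ so small that $\gamma:=n-\sigma F-\a>0$.

Take $q=d$. Spell the values of $x_i$ injectively by letters of the circuits that the $i$-th port owns. This turns the tuples of $\D^n$ into distinct words. Call a set of tuples a {\it cluster} when it can be obtained from a single tuple by repeatedly adding the image of a clash that meets the current set.

Consider a step that adds $s\geq1$ tuples to a set of bounded size, and let $S_0$ consist of the nodes sent to old tuples. There are $O(1)$ choices of the partition and of the values on $S_0$, so the step can be made in $O(d^{\sigma Fs})$ ways by Lemma \ref{Clash}. For fixed $l$ there are thus $O(d^{n+\sigma F(l-1)})$ clusters of size $l$. The expected number of them in a random $R$ is
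$$
O\big(d^{n+\sigma F(l-1)+(\a-n)l}\big)=O\big(d^{\a-\gamma(l-1)}\big).
$$
Fix $L$ with $\gamma(L-1)>3$. Almost all $R$ contain no cluster of size $l$ with $L\leq l<L+F$. Since a step adds fewer than $F$ tuples, they contain no larger cluster either.

For such $R$, the hypergraph formed by the images of clashes within $R$ has components with fewer than $L$ tuples. Split $R$ into parts $R_1,\dots,R_L$, each with at most one tuple from every component. No part contains the image of a clash. Apply Lemma \ref{Share} with $j\in\{1,\dots,L\}$ and the following predicates. The $i$-th port checks that the letters it owns spell $x_i$. A node checks that the letters on the circuits through it agree with some tuple of $R_j$.

Every tuple of $R$ is accepted. Conversely, in any solution the tuples used by the nodes form a consistent map into $R_j$, so they are all equal to one tuple $a$. Every circuit contains a node, so all the letters are those of $a$, and $x=a$. The bond has $n+F$ ternaries.
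\end{proof}

\section{Ladders}\label{Ladders}

We now construct the frames. In this section $F=2k+2$, so that $\rho=\frac{n-3}{2k+1}$. The nodes are arranged in {\it columns} $0,\dots,k+1$ from left to right. The first and the last column consist of one {\it end node} each, and every other column consists of two nodes joined by a {\it rung}.

Circuits will be indexed by real parameters. Only finitely many combinations of a circuit and its owner occur, and each is weighted by the length of its set of parameters. We need two constructions, for $\rho<\frac12$ and for $\frac12<\rho<1$.

\begin{lemma}\label{Long}
If $n-3\leq k$ then there is a balanced frame with $n$ ports and $2k+2$ nodes.
\end{lemma}
\begin{proof}
Put $\beta:=(n-3)/k$, so that $2\rho<\beta\leq1$. Call the $i$-th rung {\it marked} when $\lfloor\beta i\rfloor>\lfloor\beta(i-1)\rfloor$. There are $n-3$ marked rungs. Connect the end nodes by three paths, the {\it rails} $1,2,3$, and attach the rungs to them in order. Unmarked rungs join rails $1$ and $2$, and marked rungs join rails $2$ and $3$. Put ports on the marked rungs and on the three edges at the left end node.

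{\it Circuits.} For $\theta\in[0,1)$, call the $i$-th rung a {\it break} when $\lfloor\beta i+\theta\rfloor>\lfloor\beta(i-1)+\theta\rfloor$. We draw cycles from left to right so that three of them are always open, one on each pair of rails. The first three open at the left end node. At a break, the cycle on the two rails joined by the rung closes through the rung, a new one opens through it, and the other two go straight. At any other rung, the cycle on the two joined rails goes straight, and each of the other two uses the rung to move from one of these rails to the other. The last three cycles close at the right end node.

For each $\theta$ every edge is used twice, so all loads are $2$. The cycles that open at a given rung have total weight $\beta$, and so do those that close there.

{\it Owners.} Fix $\theta$. Match the first three cycles cyclically to the three leftmost ports, and give a cycle that opens at a marked rung to the port on that rung. To place the remaining cycles, note that $\lfloor\beta i+\theta\rfloor-\lfloor\beta i\rfloor$ is always $0$ or $1$, and is $0$ for $i=0$ and $i=k$. It goes up at unmarked breaks and down at marked non-breaks. So these two kinds of rungs alternate, beginning with the former and ending with the latter.

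A cycle that opens at an unmarked break runs on rails $1$ and $2$. It goes straight past unmarked non-breaks and past marked breaks, so it passes through the next marked non-break. Give it to the port there. Every port now owns exactly one cycle for each $\theta$.

{\it Balance.} A cycle that opens at a rung contains both of its nodes and no node to the left. Also, every cycle that arrives at a column meets that column. Suppose that $S$ omits the right end node. The leftmost column that $S$ meets contributes $3$ to $h(S)$ if $S$ has one node there, and $3+\beta$ if it has two. Every further rung that $S$ meets adds at least $\beta>2\rho$. This gives \eqref{Bal2}. If $S$ omits the left end node we argue from the right.

Now let $S$ contain both end nodes and meet $j$ rungs. Then $h(S)\geq3+\beta j$, which suffices if $|S|\leq2j+1$. Otherwise $|S|=2j+2$ and $S$ is a union of columns. If $j=k$ then \eqref{Bal} is trivial. If $j<k$ then some rung outside $S$ is directly followed by a column in $S$. The cycles that open at this rung also meet $S$, so $h(S)\geq3+\beta(j+1)$, which again suffices.
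\end{proof}

When there are more ports, we carry a part of the weight by digons.

\begin{lemma}\label{Short}
If $k<n-3\leq2k$ then there is a balanced frame with $n$ ports and $2k+2$ nodes.
\end{lemma}
\begin{proof}
Denote the nodes of column $i$ by $u_i,v_i$, where $u_0=v_0$ and $u_{k+1}=v_{k+1}$. Besides the rungs, take the edges $e_i:=v_iu_{i+1}$ and $f_i:=u_iv_{i+1}$ for $0\leq i\leq k$, and the {\it return edge} $u_0u_{k+1}$. Put
$$
\delta:=1-\rho,\qquad r:=\rho-\tfrac12,\qquad s_i:=(2i+1)\delta,\qquad m_i:=\lceil s_i\rceil\qquad(0\leq i\leq k),
$$
and $m_{-1}:=\rho$. Both $\delta$ and $r$ lie in $(0,\frac12)$, and $s_k=2k+4-n$ is an integer. For $0\leq i\leq k$ define
$$
p_i:=\frac{1-m_i+m_{i-1}}2,\qquad a_i:=\frac{s_i+m_{i-1}-1}2,\qquad b_i:=\frac{s_i+m_i}2.
$$
Then $p_0=\rho/2$, and $p_i\in\{0,\frac12\}$ for $i\geq1$, with exactly $s_k-1$ zeros. Put ports on all rungs, on the $e_i$ with $p_i>0$, on $f_0$, and on the return edge. Their number is $k+(k+2-s_k)+2=n$.

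The interval $J_i:=[a_i,b_i)$ has length $1-p_i\geq\frac12$, and $b_{i-1}-a_i=r<\frac12$. So the endpoints increase with $i$, consecutive intervals overlap in length $r$, and together they cover $[0,s_k)$. We also lay arcs $U_0,\dots,U_k$ of lengths $1-p_i$ end to end around a circle of length $2$. Consecutive arcs are disjoint.

{\it Circuits.} There are three kinds.

(a) Each half of a rung carries a digon of weight $r$, and each half of a subdivided $e_i$ carries a digon of weight $p_i$.

(b) For $y\in[0,s_k)$, the indices $i$ with $y\in J_i$ form an interval $i'\leq i\leq i''$. The {\it short cycle} $y$ consists of $e_i$ and $f_i$ for these $i$, and of the rungs in columns $i'$ and $i''+1$ where there are any. It contains all nodes of the columns $i',\dots,i''+1$.

(c) For $y$ on the circle, the {\it long cycle} $y$ uses the return edge, uses $e_i$ if $y\in U_i$ and $f_i$ if not, and uses the $i$-th rung when it uses both $f_{i-1}$ and $f_i$. For $1\leq i\leq k$, it misses $u_i$ exactly when $y\in U_i$, and misses $v_i$ exactly when $y\in U_{i-1}$.

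The return edge has load $2$. Adding the three kinds in order, the loads of $e_i$, $f_i$ and the $i$-th rung are, respectively,
\begin{gather*}
2p_i+(1-p_i)+(1-p_i)=2,\qquad 0+(1-p_i)+(1+p_i)=2,\\
2r+(2-p_{i-1}-p_i-2r)+(p_{i-1}+p_i)=2.
\end{gather*}

{\it Owners.} Each digon belongs to its port. The port on $f_0$ gets the long cycles from an arc of length $1$ disjoint from $U_0$, and the port on the return edge gets the other long cycles. It remains to give weight $\delta$ to the port on $e_0$ and weight $2\delta$ to each rung.

As $s$ runs over $(0,s_k)$, the two points $\frac12(s+\lceil s\rceil-1)$ and $\frac12(s+\lceil s\rceil)$ sweep $[0,s_k)$ once, up to finitely many points. Give both short cycles to the port on $e_0$ if $s<s_0$, and to the $i$-th rung if $s_{i-1}<s<s_i$. These are the required weights, and we check that the cycles pass through their owners. In the first case both points lie in $J_0$. In the second case each has the form $y=\frac12(s+m)$ with an integer $m$ such that $m_{i-1}-1\leq m\leq m_i$. If $m=m_{i-1}-1$ then $a_{i-1}<y<a_i$, and otherwise $b_{i-1}<y<b_i$. So $y$ lies in exactly one of $J_{i-1},J_i$, and its cycle uses the $i$-th rung.

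{\it Balance.} Call $\rho$ minus the weight of the digons at a node its {\it slack}. For $1\leq i\leq k$ these weights are $r+p_{i-1}$ at $u_i$ and $r+p_i$ at $v_i$, and at the end nodes they are $p_0$ and $p_k$. So slacks are non-negative. Set
$$
\eta_{-1}:=0,\qquad\eta_i:=\frac{m_{i-1}+m_i-1}2\quad(0\leq i\leq k),\qquad\eta_{k+1}:=s_k-\delta.
$$
By substitution, column $i$ has total slack $\eta_i-\eta_{i-1}$ for $0\leq i\leq k+1$. From $s_i\leq m_i$ and $m_{i-1}\leq s_i+1-2\delta$ we get
\begin{equation}\label{Eta}
a_i\leq\eta_i\leq b_i-\delta\qquad(0\leq i\leq k).
\end{equation}
Suppose that \eqref{Bal} fails, and let $S$ be a largest set for which it does. Comparing $S$ with $S\cup\{v\}$ shows that
\begin{equation}\label{Max}
\text{for each node $v\notin S$, the circuits through $v$ that avoid $S$ weigh more than $\rho$.}
\end{equation}

{\it Case 1: every long cycle meets $S$.} If $S$ contained just one node of a rung, then only digons through the other node would avoid $S$, contrary to \eqref{Max}. So $S$ is a union of columns, and each circuit that avoids $S$ has its nodes in one maximal run of columns $i,\dots,j$ outside $S$. A short cycle $y$ in this run satisfies $y\geq b_{i-1}$ if $i\geq1$, and $y<a_j$ if $j\leq k$. By \eqref{Eta}, $y\in[\eta_{i-1},\eta_j]$ when $j\leq k$. When $j=k+1$ we have $i\geq1$ because $S\neq\emptyset$, and then $y\in[\eta_{i-1}+\delta,\eta_{k+1}+\delta]$. Either way, the short cycles in the run weigh at most its total slack. Adding the digons and summing over the runs gives \eqref{Bal}, a contradiction.

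{\it Case 2: some long cycle avoids $S$.} Then $S$ contains no end node, no whole rung, and no pair $u_{i-1},u_i$. List $S$ from left to right. The first node contributes $3$ to $h(S)$. We show that every later node adds at least $1$, which implies \eqref{Bal2}, again a contradiction.

A later node lies in a column $i\geq2$. It adds its digons and the short cycles from $J_i\setminus J_{i-1}$, which weigh $1-p_i-r$. This makes $1$ for $v_i$, and $1+p_{i-1}-p_i$ for $u_i$. So we need only consider $u_i\in S$ with $p_{i-1}=0$ and $p_i=\frac12$.

Suppose that $v_{i-1}\in S$. The only circuits through $u_{i-1}$ that can avoid $S$ are then its digons and the long cycles from $U_{i-2}\cap U_i$. The arcs $U_{i-2},U_{i-1},U_i$ have lengths $1-p_{i-2}$, $1$, $\frac12$, so this intersection has length $\frac12-p_{i-2}$. The total is at most $r+p_{i-2}+\frac12-p_{i-2}=\rho$, contrary to \eqref{Max}. Hence $S$ misses column $i-1$. Then $u_i$ also adds the short cycles from $J_{i-1}\setminus J_{i-2}$, whose weight $1-r$ exceeds the missing $\frac12$.
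\end{proof}

\noindent Together the two lemmas prove the following.

\begin{theorem}\label{Exist}
For every $n\geq4$ and every even $F\geq n-1$ there is a balanced frame with $n$ ports and $F$ nodes.
\end{theorem}

\section{Ternarity, entropy and keys}\label{Entropy}

The upper and lower bounds now meet.

\begin{theorem}[\textbf{Typical ternarity}]\label{Main}
Fix $n\geq4$. Almost all $n$-aries $R$ of entropy $\a$ satisfy
$$
\ter(R)=\begin{cases}
n-2,&0<\a\leq1,\\[2pt]
n,&1<\a<2,\\[2pt]
n+2\Big\lceil\dfrac{n-\a}{2(3-\a)}\Big\rceil,&2<\a<3,\ \ \dfrac{n-\a}{2(3-\a)}\notin\mathbb Z.
\end{cases}
$$
\end{theorem}
\begin{proof}
The first line follows from non-degeneracy (Theorem \ref{Lower}) and Koshkin's result that non-degenerate $n$-aries with $|R|\leq d$ have ternarity $n-2$ \cite[Theorem 16]{Kosh24}. The second follows from Theorems \ref{Lower}\,(i) and \ref{Ring}.

For the third, let $F$ be the least even number with $F(3-\a)\geq n-\a$. Theorem \ref{Lower}\,(ii) gives $\ter(R)\geq n+F$. By assumption the inequality defining $F$ is strict, so $(F-1)(3-\a)>n-3$, that is, $\a<3-\rho$. Since $\a>2$ we have $\rho<1$, and hence $F\geq n-1$. Theorems \ref{Exist} and \ref{Upper} give $\ter(R)\leq n+F$.
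\end{proof}

\noindent At the excluded points $\a>2$, the same argument with $F+2$ nodes leaves only the values $n+F$ and $n+F+2$. As $\a$ passes $2$ the typical ternarity nearly doubles, from $n$ to $2n-1$ or $2n$, whichever has the parity of $n$.

\begin{example}
Typical quaternaries have ternarity $2$, $4$, $8$, $10$, $12$ for $\a$ in $(0,1]$, $(1,2)$, $(2,\frac83)$, $(\frac83,\frac{14}5)$, $(\frac{14}5,\frac{20}7)$, respectively. The value $6$ is skipped.
\end{example}

Finally, we return to arbitrary relations. Just above $\a=2$, a key shared by all nodes can split the relation into small parts, and random spelling makes these parts behave like typical ones.

\begin{theorem}\label{Keys}
Fix $n\geq4$. For large $d$, every $n$-ary with $|R|\leq d^{2+1/(10n)}$, in particular every $n$-ary that admits a $2$-key, has ternarity at most $2n+1$ if $n$ is odd and at most $2n+2$ if $n$ is even. Some $n$-aries with $|R|\leq d^{2+1/(10n)}$ have ternarity within $2$ of this bound.
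\end{theorem}
\begin{proof}
Put $\e:=1/(10n)$. The last claim follows from Theorem \ref{Lower}\,(ii) with $\a=2+\e$, because $\frac{n-\a}{3-\a}>n-2$.

For the upper bound, let $F$ be the even one of $n+1$ and $n+2$. Take the frame of Lemma \ref{Short} with $n+2$ ports and $F$ nodes. It has $\rho=\frac{n-1}{F-1}\leq1-\frac1n$. Attach loose ends only to the $n$ ports on the rungs and the $e_i$. The other two ports become binary factors, so the diagram has $n+F$ ternaries.

Divide the weights $w_C$ of the frame's circuits by $3$. Give each of the $n$ ports a new digon of weight $\frac13$ on each of its two edges. Also add two cycles of weight $\frac23-\e$, both through all the nodes. One consists of all $e_i$ and $f_i$, and the other of all $f_i$, the rungs and the return edge. All loads are now at most $2-\e$.

Form words on the frame's circuits with alphabets of size $\lceil q^{w_C}\rceil$, where $q:=d^{1/3}$. There are $W\geq q^{n+2}$ words. Give each new digon $\lceil2q\rceil$ letters, so that the letters owned by the $i$-th port jointly range over a set $X_i$ of size at least $4d$. The variables of the two new cycles jointly range over a set of $K\geq d^{4/3-2\e}$ {\it labels}.

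For each position $i$, split $R$ into at most $2d$ groups, each consisting of at most $\lceil d^{1+\e}\rceil$ tuples with the same $i$-th member. Call two tuples {\it related} when they share a group for some $i$. Now make the following uniform and independent random choices. For each $i$, inject its groups into $X_i$. For each tuple, choose a label, and choose letters for the circuits owned by the two binary ports. Every tuple then has a label, a word, and letters on the new digons. Call a tuple $a$ {\it bad} when

(a) another tuple related to $a$ has the same label, or

(b) for some $s\geq1$ there are pairwise unrelated tuples $a=a^0,\dots,a^s$ with the same label, and a partition of the nodes into non-empty $S_0,\dots,S_s$, such that sending each $S_l$ to the word of $a^l$ is consistent.

Event (a) has probability $O(d^{1+\e}/K)=O(d^{3\e-1/3})=o(1)$. In (b), the groups involved are distinct and boundedly many, so the $s+1$ words take any given values with probability $O(W^{-s-1})$. By Lemma \ref{Clash}, $O(Wq^{\rho Fs})$ sequences of values are consistent. Since $n+2-\rho F=3-\rho$, the probability of (b) for a given $s$ is at most a constant times
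$$
\Big(\frac{|R|}K\cdot\frac{q^{\rho F}}W\Big)^s\leq\big(d^{\,2/3+3\e-(3-\rho)/3}\big)^s=\big(d^{\,3\e-(1-\rho)/3}\big)^s=o(1).
$$
So for large $d$ each tuple is bad with probability at most $\frac12$. Repeat the choices independently in $\lceil3\log_2d\rceil$ rounds. As $|R|<d^3$, there is an outcome in which no tuple is bad in all rounds. Fix it.

Apply Lemma \ref{Share} with $j$ naming the round. The $i$-th port checks that the letters it owns encode, in round $j$, a group with $i$-th member $x_i$. A node checks that the label and all the letters it sees are those of some tuple that is not bad in round $j$. Every tuple of $R$ is accepted. In any solution, the tuples used by the nodes have the same label and consistent words. Distinct ones among them are unrelated by (a), so by (b) they all equal one tuple $a$. The ports then force $x=a$.
\end{proof}

\noindent On large domains this improves the bound $3n-4$ of \cite{Kosh24} for all $n\geq7$, and the bound $3n-8$ for all $n\geq11$.

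\section{Conclusions and open problems}

For typical relations of entropy below $3$, and away from the jump points, ternarity is determined by arity and entropy. Above entropy $2$ it counts one factor for each position plus the least even number of factors that can store the relation. This gives ternarity, for these relations, an information-theoretic meaning of the kind sought in Problem 5 of \cite{Kosh24}. Between entropies $1$ and $2$ the purely ternary minimal diagram of a typical relation is a cycle, which answers Problem 4 there affirmatively in that range.

Relations with $2$-keys reach exactly to the jump at $\a=2$. For $n\geq6$ and large $d$, Example \ref{Lines} and Theorem \ref{Keys} place their largest ternarity between $n+2$ and $2n+2$. Our count does not decide the matter, because at this size factors with free variables can store as much as the others.
\begin{quote}{\bf Problem 1:} What is the largest ternarity of an $n$-ary with a $2$-key on large domains?
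\end{quote}
For $\a<2$ no relation is harder than a typical one of the same entropy, and just above $2$ none is harder by more than two ternaries. Further up, our bonds depend on the absence of large clusters, which structured relations may contain.
\begin{quote}{\bf Problem 2:} For $2<\a<3$ outside the jump points, does the formula of Theorem \ref{Main} bound the ternarity of all $n$-aries with at most $d^\a$ tuples on large domains?
\end{quote}

\end{document}
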